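# TWICE EPI-DIFFERENTIABLE EXTENSIONS OF CONVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which finite convex functions on $\mathbb R^n$ are restrictions of convex functions of more variables that are twice epi-differentiable everywhere. Every differentiable convex function is shown to be such a restriction. So is every maximum of finitely many differentiable convex functions, and every finite convex function of one variable. In the differentiable case $12n+2$ additional variables suffice, and $n$ may be needed. Each of these functions is the primal objective of a finite Lagrangian that is twice epi/hypo-differentiable everywhere. Likewise, every smooth convex body is a section, and every strictly convex body is a shadow, of a body whose nearest point mapping is directionally differentiable. Some hypothesis is nevertheless indispensable: we construct a finite sublinear function on $\mathbb R^{57}$ with no twice epi-differentiable convex extension in any finite dimension.

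**Keywords:** epi-derivatives, convex extensions, saddle functions, metric projections, lifts of convex sets

## 1. Introduction

The problem of minimizing a convex function $f$ acquires a dual, a Lagrangian and a sensitivity theory once parameters are chosen for it, that is, once $f$ is written as $F(\cdot,0)$ for a convex function $F(x,u)$. Rockafellar [1] showed that the second-order properties of such a scheme stand or fall together. Twice epi-differentiability of $F$, the same property of its conjugate, twice epi/hypo-differentiability of the Lagrangian, and proto-differentiability of the associated subgradient mappings are equivalent at corresponding points. The parameters are ours to choose, however. Can they be chosen so that these properties hold everywhere, even when $f$ lacks them?

Most work on the calculus of epi-derivatives runs in the opposite direction, seeking conditions under which a composite function inherits twice epi-differentiability. Piecewise linear-quadratic outer functions were treated in [2] and [1]. More general ones were studied by Cominetti [3], Ioffe [4] and Levy [5]. The chain rules of Mohammadi, Mordukhovich and Sarabi [6], [7] cover the standard models of conic and eigenvalue optimization by assuming parabolic regularity. These results do not say what a restriction can look like without such additional assumptions.

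A second line of work is geometric. The indicator of a closed convex set is twice epi-differentiable exactly when its nearest point mapping is directionally differentiable. Kruskal [8] and Shapiro [9] showed that this can fail, and Akmal, Nam and Veerman [10] gave an example with $\mathcal C^{1,1}$ boundary. Kiselman [11] discovered that smooth convex bodies can lose derivatives under orthogonal projection. This is the closest precedent known to us, although there the projection is not prescribed in advance.

Our answer has two parts. In §2 we construct a finite, everywhere twice epi-differentiable extension of any finite convex function that is the supremum of a closed family of affine functions with boundedly many active at each point. This covers all differentiable convex functions, their finite maxima, and all finite convex functions on the line. Thus, within these classes, being such a restriction imposes no condition at all. In §3 we draw consequences for Lagrangians and convex bodies, and show that the number of parameters required for differentiable functions on $\mathbb R^n$ lies between $n$ and $12n+2$.

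One might then expect every finite convex function to have such an extension. This is false, as we prove in §§4–5. The obstruction lies in the way the subdifferentials of $f$ meet one another. An extension can hide second-order oscillation near a face only by lifting neighboring faces away from it at an infinite rate. A sufficiently rich pattern of incidences forces a finite rate somewhere.

Several ideas are borrowed. The extension uses a snowflake embedding in the manner of Assouad [12], for a purpose going back to Whitney's example [13], together with the familiar neighborliness of polynomial embeddings. Averkov [14] and Saunderson [15] obstruct other kinds of convex lifts by stabilizing the dimensions of spans attached to faces. We combine such a stabilization with the transfer of regularity used for functional equations (see Járai [16]) and with the smoothing property of the Radon transform.

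We do not characterize the extendable functions completely, and we do not know the least dimension, between $2$ and $57$, in which a counterexample exists.

## 2. The Extension Theorem.

For a closed proper convex function $F$ and a subgradient $w\in\partial F(p)$, put
$$\Delta_tF(\zeta)=[F(p+t\zeta)-F(p)-t\,w\cdot\zeta]\big/\tfrac12t^2\ \ge 0 .$$
If these functions epi-converge as $t\downarrow0$, then $F$ is *twice epi-differentiable at $p$ relative to $w$*, and the limit is written $F''_{p,w}$. Epi-convergence means that along every sequence $t_j\downarrow0$ one has $\liminf\Delta_{t_j}F(\zeta_j)\ge F''_{p,w}(\zeta)$ for all $\zeta_j\to\zeta$, with convergence to $F''_{p,w}(\zeta)$ for some $\zeta_j\to\zeta$.

Following [1, Definition 2.5], $F$ is *essentially twice epi-differentiable* if this holds for all such pairs $(p,w)$. It is *twice epi-differentiable* if, in addition, it has a subgradient wherever it is finite. We use two results from [1].

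**(A)** $F$ is twice epi-differentiable at $p$ relative to $w$ if and only if $F^*$ is so at $w$ relative to $p$ [1, Theorem 2.4].

**(B)** For a nonempty closed convex set $D$, the indicator $\delta_D$ is twice epi-differentiable if and only if the nearest point mapping of $D$ is proto-differentiable [1, Corollary 3.9]. Since that mapping is Lipschitz, this means that it has one-sided directional derivatives everywhere.

An *extension* of $f:\mathbb R^n\to\mathbb R$ will mean a closed proper convex function $F$ on some $\mathbb R^n\times\mathbb R^m$ with $F(\cdot,0)=f$. The letters $c,c'$ denote positive constants that may change from line to line.

**Definition 2.1.** A convex function $f:\mathbb R^n\to\mathbb R$ is *of type $k$* if it is the supremum of a closed set $\mathcal A$ of affine functions, at most $k$ of which agree with $f$ at any one point.

**Proposition 2.2.** *A maximum of $k$ differentiable convex functions on $\mathbb R^n$ is of type $k$. Every finite convex function on $\mathbb R$ is of type $2$.*

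**Proof.** If $f=\max_i f_i$, take the affine functions that lie below at least one $f_i$. Any of them agreeing with $f$ at $x$ is the tangent of some $f_i$ at $x$. On the line, take the affine minorants whose slopes are interior to no interval $\partial f(x)$. By monotonicity, the slopes of those agreeing with $f$ at $x$ are exactly the endpoints of $\partial f(x)$. Both families are closed. $\square$

**Lemma 2.3.** *There is a bounded continuous mapping $\gamma:\mathbb R^n\to\mathbb R^{12n}$ that satisfies, on each bounded set, an inequality*
$$|v-v'|\le c\,|\gamma(v)-\gamma(v')|^3. \tag{2.1}$$

**Proof.** For $l=0,\dots,5$ define the complex-valued function
$$\gamma_l(r)=\sum_{j\ge0,\ j\equiv l\ (\mathrm{mod}\ 6)}2^{-j/3}\exp(\sqrt{-1}\,2^jr).$$
If $0<|r-r'|<2$, choose $j\ge0$ with $1<2^j|r-r'|\le2$, and consider the series containing the index $j$. Between $r$ and $r'$ that term changes by at least $2\sin(\frac12)\,2^{-j/3}$. The later terms together change by at most $\frac23\,2^{-j/3}$, and the earlier ones by at most $\frac2{15}\,2^{-j/3}$. Since $2\sin\frac12>0.95$, the sum changes by at least $0.15\,(|r-r'|/2)^{1/3}$. Let $\gamma(v)$ consist of the $6n$ complex numbers $\gamma_l(\tanh v_i)$. $\square$

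**Theorem 2.4.** *For each $n$ and $k$ there is an $m$ such that every finite convex function $f$ of type $k$ on $\mathbb R^n$ has a finite, twice epi-differentiable extension $F$ on $\mathbb R^n\times\mathbb R^m$. The extension is of class $\mathcal C^\infty$ where $u\ne0$, and satisfies*
$$F(x,u)\ge f(x)-c|u|+|u|^4. \tag{2.2}$$
*If $f$ is differentiable, one can take $m=12n+2$, and $F$ is of class $\mathcal C^1$.*

**Proof.** Let $\mathcal P$ be the space of polynomials in $s\in\mathbb R^{12n}$ spanned by the products of between $1$ and $k$ factors of the form $|s-\sigma|^2$. Identify $\mathcal P$ with $\mathbb R^m$. For $k=1$ its dimension is $12n+2$. For $u\in\mathcal P$ define
$$F_0(x,u)=\sup\big\{\ell(x)+u(\gamma(\nabla\ell)+r)-|r|^5\ \big|\ \ell\in\mathcal A,\ |r|\le1\big\}. \tag{2.3}$$
This function is convex. Because $\gamma$ is bounded, $|F_0(x,u)-f(x)|\le c|u|$.

Every $\ell\in\mathcal A$ satisfies $\ell(x)+|\nabla\ell|\le\max_{|e|\le1}f(x+e)$. Hence, for $(x,u)$ in a bounded set, the supremum in (2.3) can be restricted to a compact set of pairs $(\ell,r)$.

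Fix $\bar x$. Let $\ell_1,\dots,\ell_l$, with $l\le k$, be the members of $\mathcal A$ that agree with $f$ at $\bar x$. Their gradients $v_i$ are distinct, and so are the points $\sigma_i=\gamma(v_i)$. The maximizers at $(\bar x,0)$ are the pairs $(\ell_i,0)$. The subdifferential formula for a maximum over a compact set therefore gives
$$\partial F_0(\bar x,0)=\operatorname{conv}\{w_1,\dots,w_l\},\qquad w_i\cdot(\xi,u)=v_i\cdot\xi+u(\sigma_i).$$
Take a convex combination $w=\sum\mu_iw_i$, and put $I=\{i\mid\mu_i>0\}$. Let $\Xi$ be the closed convex cone of all $\zeta=(\xi,u)$ such that
$$w_i\cdot\zeta\le w\cdot\zeta\ \text{ for all } i,\qquad \nabla u(\sigma_i)=0\ \text{ and }\ \nabla^2u(\sigma_i)\preceq0\ \text{ for } i\in I .$$
The first inequalities are necessarily equalities for $i\in I$. We claim that the quotients $\Delta_tF_0$ at $(\bar x,0)$ relative to $w$ epi-converge to $\delta_\Xi$.

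*The lower estimate.* Suppose that $\Delta_tF_0(\zeta_t)$ stays bounded along a sequence $t\downarrow0$, with $\zeta_t=(\xi_t,u_t)\to\zeta=(\xi,u)$. By (2.3), for each $i$ and $|r|\le1$,
$$t(w_i-w)\cdot\zeta_t+t[u_t(\sigma_i+r)-u_t(\sigma_i)]-|r|^5\le ct^2. \tag{2.4}$$
Taking $r=0$ gives $w_i\cdot\zeta\le w\cdot\zeta$.

Next fix $i\in I$ and a unit vector $e$, and put $\rho=t^{2/5}$. Average (2.4) with the weights $\mu_1,\dots,\mu_l$, using $r=\pm\rho e$ for the index $i$ and $r=0$ for the others. The first terms cancel, leaving
$$u_t(\sigma_i\pm\rho e)-u_t(\sigma_i)\le c\rho^{5/2}.$$
Dividing by $\rho$ gives $\nabla u(\sigma_i)\cdot e=0$ in the limit. Adding the two inequalities and dividing by $\rho^2$ gives $e\cdot\nabla^2u(\sigma_i)e\le0$. Thus $\zeta\in\Xi$, and the lower epi-limit is at least $\delta_\Xi$.

*The upper estimate.* Given $\zeta=(\xi,u)\in\Xi$ and $\varepsilon>0$, let
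$$\zeta^\varepsilon=(\xi,u^\varepsilon),\qquad u^\varepsilon(s)=u(s)-\varepsilon\prod_{i\in I}|s-\sigma_i|^2 .$$
Put $b=w\cdot\zeta=w\cdot\zeta^\varepsilon$. Then $w_i\cdot\zeta^\varepsilon$ equals $b$ for $i\in I$ and is less than $b$ otherwise. For $i\in I$, the polynomial $u^\varepsilon$ has a nondegenerate local maximum at $\sigma_i$. We show that
$$e(t):=F_0(\bar x+t\xi,tu^\varepsilon)-f(\bar x)-tb=O(t^{5/2}). \tag{2.5}$$

Let $(\ell_t,r_t)$ attain the maximum in (2.3) at this point, and write $v_t=\nabla\ell_t$. It suffices to consider sequences $t\downarrow0$ along which these pairs converge, necessarily to some $(\ell_i,0)$. Since $\ell_t(\bar x)\le f(\bar x)$,
$$0\le e(t)\le t\,[v_t\cdot\xi+u^\varepsilon(\gamma(v_t)+r_t)-b]-|r_t|^5 .$$
This forces $i\in I$. Set $\rho=|r_t|$ and $\delta=|\gamma(v_t)+r_t-\sigma_i|$. By (2.1) we have $|v_t-v_i|\le c(\delta^3+\rho^3)$. For small $t$ it follows that
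$$0\le e(t)\le t\,(c\delta^3+c\rho^3-c'\delta^2)-\rho^5\le ct\rho^3-\rho^5 .$$
Hence $\rho^2\le ct$, which proves (2.5).

The upper epi-limit therefore vanishes at $\zeta^\varepsilon$. Being lower semicontinuous, it vanishes at $\zeta$ too. This proves the claim.

*Smoothing.* Let $\varrho$ be an even, compactly supported $\mathcal C^\infty$ probability density on $\mathbb R^{n+m}$, and put
$$\Phi(p,\tau)=\int F_0(p+\tau\zeta)\varrho(\zeta)\,d\zeta .$$
This function is jointly convex and even in $\tau$, hence nondecreasing in $\tau\ge0$. It is of class $\mathcal C^\infty$ where $\tau>0$. Consequently
$$F(x,u)=\Phi\big((x,u),|u|^4\big)+|u|^4$$
is convex, is of class $\mathcal C^\infty$ where $u\ne0$, and satisfies (2.2).

On bounded sets $0\le F-F_0\le c|u|^4$. At the points $(\bar x,0)$, therefore, $F$ has the same subgradients and second-order epi-derivatives as $F_0$, and it also satisfies (2.5). When $k=1$ all subdifferentials of $F$ are singletons, so $F$ is of class $\mathcal C^1$. $\square$

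In particular, the sum of a $\mathcal C^1$, twice epi-differentiable convex function and the indicator of a subspace can be an arbitrary differentiable convex function on that subspace. By contrast, adding a $\mathcal C^2$ convex function always preserves twice epi-differentiability [1, Theorem 3.7].

## 3. Lagrangians, Convex Bodies, and the Number of Parameters.

**Corollary 3.1.** *Let $f$ be a finite convex function of type $k$. Then*
$$f(x)=\max_yK(x,y)$$
*for a finite convex-concave function $K$ on some $\mathbb R^n\times\mathbb R^m$ that is twice epi/hypo-differentiable at every point relative to every subgradient. The mapping $\partial K$ is proto-differentiable.*

**Proof.** With $F$ from Theorem 2.4, put $K(x,y)=\min_u\{F(x,u)+u\cdot y\}$. This is finite by (2.2), and its convex parent is $F$. Thus $\sup_yK(x,y)=F(x,0)$. The supremum is attained because $F(x,\cdot)$ has a subgradient at $0$. By [1, Theorems 5.2 and 5.5], both differentiability assertions at $(x,y)$ relative to $(v,u)$ are equivalent to twice epi-differentiability of $F$ at $(x,u)$ relative to $(v,-y)$. $\square$

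A *convex body* is a compact convex set with nonempty interior. It is *smooth* if each boundary point has only one supporting hyperplane.

**Corollary 3.2.** *Every smooth convex body in $\mathbb R^n$ is a section, through the interior, of a convex body in $\mathbb R^{13n+2}$ whose nearest point mapping is directionally differentiable everywhere. Every strictly convex body in $\mathbb R^n$ is an orthogonal projection of such a body.*

**Proof.** We use (B), and the fact that twice epi-differentiability is unaffected by a local $\mathcal C^2$ change of variables. The latter follows by substituting the Taylor expansion of the change of variables into the quotients.

Let $C$ be smooth, with $0$ in its interior. Apply Theorem 2.4 to the square of its gauge. The set $D=\{F\le1\}$ is compact by (2.2), has $0$ in its interior, and has section $C$. Its boundary is of class $\mathcal C^\infty$ where $u\ne0$, so only boundary points $p=(\bar x,0)$ need attention.

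The normals at $p$ are $\kappa w$, where $w=\nabla F(p)$ and $\kappa\ge0$. For $\kappa=0$ the quotients are the indicators of $(D-p)/t$, which epi-converge by monotonicity. For $\kappa>0$ and $p+t\zeta\in D$,
$$\Delta_t\delta_D(\zeta)=-2\kappa\,w\cdot\zeta/t\ \ge\ \kappa\,\Delta_tF(\zeta).$$
The lower epi-limit is thus at least the indicator of $\Xi\cap w^\perp$. If $\zeta$ belongs to this cone, then $F(p+t\zeta^\varepsilon)=1+e(t)$ with $0\le e(t)=O(t^{5/2})$. Since $F(0)=0$, the point $(p+t\zeta^\varepsilon)/(1+e(t))$ lies in $D$. It has the form $p+t\zeta_t$ with $\zeta_t=\zeta^\varepsilon+O(t^{3/2})$, so $\Delta_t\delta_D(\zeta_t)\to0$. Letting $\varepsilon\downarrow0$ proves epi-convergence.

If $C$ is strictly convex, apply the first part to its polar $C^\circ$, which is smooth. The polar $D^\circ$ of the resulting body projects onto $C$. It remains to see that polarity preserves our property.

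Let $\widehat D$ be the cone generated by $D\times\{1\}$. The change of variables $(p,r)\mapsto(rp,r)$ carries $D\times(0,\infty)$ onto $\widehat D\setminus\{0\}$. At the apex, the quotients of $\delta_{\widehat D}$ are monotone in $t$ and so epi-converge. Hence $\delta_D$ is twice epi-differentiable if and only if $\delta_{\widehat D}$ is. The cone polar to $\widehat D$ is generated by $D^\circ\times\{-1\}$, and (A) finishes the proof. $\square$

The number of parameters in the differentiable case has the right order of growth.

**Theorem 3.3.** *For each $n$ there is a convex function on $\mathbb R^n$ with Lipschitz gradient that has no twice epi-differentiable extension on $\mathbb R^n\times\mathbb R^m$ with $m<n$.*

**Proof.** Form a Cantor set $E\subset[0,1]$ by repeatedly removing open middle intervals of relative length $\varepsilon$. For small $\varepsilon$, the Hausdorff dimension of $E^n$ exceeds $n-1$. Put $\chi(r)=\frac12(r-a)(b-r)$ on each removed interval $(a,b)$, and $\chi=0$ elsewhere. The function $r^2+2\chi(r)$ is convex, since it arises from $r^2$ by replacing arcs with chords. Thus
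$$g(v)=|v|^2+\sum_i\chi(v_i)$$
is strongly convex, and $f=g^*$ has Lipschitz gradient. Moreover $\nabla f(2v)=v$ for $v\in E^n$.

Let $F$ be a twice epi-differentiable extension of $f$, and let $G=F^*$, so that $G(v,y)\ge g(v)$. For $v\in E^n$ choose a subgradient of $F$ at $(2v,0)$. It has the form $(v,y(v))$, and $G(v,y(v))=|v|^2$. We claim that for each $v\in E^n$,
$$|y(v')-y(v)|\ge|v'-v|\quad\text{for all }v'\in E^n\text{ sufficiently near }v. \tag{3.1}$$

Otherwise there are $v^j\to v$ in $E^n$ such that, with $t_j=|v^j-v|>0$, the vectors $\zeta_j=(v^j-v,\,y(v^j)-y(v))/t_j$ converge to some $(\xi,\eta)$ with $|\xi|=1$. The quotients of $G$ at $(v,y(v))$ relative to $(2v,0)$ satisfy $\Delta_{t_j}G(\zeta_j)=2$. Their epi-limit, which exists by (A), is therefore at most $2$ at $(\xi,\eta)$.

Some $\xi_i$ is nonzero, and by symmetry we may suppose it positive. Then $v_i$ is a limit of $E$ from the right, so it falls in the left subinterval at infinitely many stages of the construction. This gives removed intervals $(a,b)$ shrinking to $v_i$ from the right with $b-a\ge\varepsilon(b-v_i)$. Choose $t\downarrow0$ so that $v_i+t\xi_i$ runs through their midpoints. For any $(\xi',\eta')\to(\xi,\eta)$ along this sequence,
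$$\Delta_tG(\xi',\eta')\ge2|\xi'|^2+2\chi(v_i+t\xi_i')/t^2\ge2+\varepsilon^2\xi_i^2/4-o(1).$$
This contradiction proves (3.1).

By (3.1), $E^n$ is a countable union of sets on each of which $y$ has a $1$-Lipschitz inverse. Its Hausdorff dimension is thus at most $m$, and $m\ge n$. $\square$

## 4. A Rigid Configuration of Planes.

The last proof shows that an extension must separate nearby subgradients rapidly. We now build a configuration in which the corresponding separation of faces is impossible in any finite dimension.

For $\lambda=(\alpha,\beta)\in\mathbb R^2\times\mathbb R$ and $p=(p',p_3)\in\mathbb R^2\times\mathbb R$, put
$$h_\lambda(p)=p_3-\alpha\cdot p'-\beta .$$
We identify $\lambda$ with the plane $h_\lambda=0$. On this plane,
$$h_\kappa(p)=(\lambda-\kappa)\cdot(p',1)\quad\text{for every }\kappa. \tag{4.1}$$
For $P\subset\mathbb R^3$ let $P_\lambda=\{p'\mid(p',\alpha\cdot p'+\beta)\in P\}$. Call $\lambda$ *lacunary* if there are arbitrarily small $\tau>0$ such that
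$$\text{no }p\in P\text{ satisfies }\ \tau^2<|h_\lambda(p)|<\tau. \tag{4.2}$$

**Lemma 4.1.** *There are nonempty compact sets $P,\Lambda\subset\mathbb R^3$ such that:*

(a) *every nonempty relatively open subset of $\Lambda$ has positive measure;*

(b) *each $P_\lambda$ with $\lambda\in\Lambda$ has positive area, and $\lambda\mapsto1_{P_\lambda}$ is continuous from $\Lambda$ to $L^1(\mathbb R^2)$;*

(c) *the lacunary planes in $\Lambda$ are dense in $\Lambda$.*

**Proof.** Let $\kappa_1,\kappa_2,\dots$ list each rational point of the open unit ball $B$ infinitely often. Fix a small $\varepsilon\in(0,1)$ and put $\tau_0=1$. We choose shells
$$S_i=\{\lambda\mid\tau_i^2/2<|\lambda-\kappa_i|<\tau_i^{1/2}\}$$
inductively. Skip step $i$ if $\kappa_i$ lies in the closure of an earlier shell. Otherwise call $\kappa_i$ a *center*, and take $\tau_i>0$ so small that two conditions hold. First, the closed ball of radius $\tau_i^{1/2}$ about $\kappa_i$ lies in $B$ and misses all earlier closed shells and all earlier centers other than $\kappa_i$. Second, $\tau_i^{1/2}\le\varepsilon4^{-i}\tau_j^2$ for every $\tau_j$ already chosen.

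No center ever lies in a closed shell, so each center is used infinitely often. Define
$$\Lambda=\operatorname{cl}\Big(B\setminus\bigcup_i\operatorname{cl}S_i\Big),\qquad P=\big([-1,1]^2\times[-2,2]\big)\setminus\bigcup_i\{\tau_i^2<|h_{\kappa_i}|<\tau_i\}.$$

The centers are lacunary. They are also dense in $\Lambda$. Indeed, a point of $B$ outside all closed shells can be approximated by rational points outside the first $i$ of them. Each such rational point is a center or lies within $4^{-i}$ of a later center. This proves (c).

The open ball of radius $\tau_j^2/2$ about $\kappa_j$ misses the closed shells up to index $j$, and its volume exceeds the total volume of the later ones. This proves (a).

Let $\lambda\in\Lambda$. Over $[-1,1]^2$ its plane stays within the box. By (4.1), the part of this square removed at step $i$ is empty if $|\lambda-\kappa_i|\le\tau_i^2/2$. It has area at most $c\tau_i^{1/2}$ if $|\lambda-\kappa_i|\ge\tau_i^{1/2}$. Its characteristic function is $L^1$-continuous in $\lambda$ except where $(\lambda-\kappa_i)\cdot(p',1)$ is one of the constants $\pm\tau_i^2,\pm\tau_i$, and those $\lambda$ lie in $S_i$. Since $\sum\tau_i^{1/2}\le\varepsilon$, (b) follows by uniform convergence when $\varepsilon$ is small. $\square$

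Fix $N\ge3$. For $z=(z_0,z_1,z_2)\in(\mathbb R^3)^3$ put
$$\pi_az=z_0+az_1+a^2z_2\quad(a=1,\dots,N),\qquad Z_N=\{z\mid\pi_az\in P\text{ for all }a\}.$$
Any three of the $\pi_a$ form a linear coordinate system on $\mathbb R^9$. In particular $Z_N$ is compact.

Let $\mathcal F$ be the compact set of pairs $(p,\alpha)$ such that $p\in P$ and the plane through $p$ with slope $\alpha$ belongs to $\Lambda$. It has positive measure in $\mathbb R^5$ by Lemma 4.1. Consider the configurations
$$\omega=(z,\alpha_1,\dots,\alpha_N)\in\mathbb R^{9+2N},$$
and let $\lambda_a(\omega)$ be the plane through $\pi_az$ with slope $\alpha_a$. Let $\mu$ be Lebesgue measure restricted to the set where $(\pi_az,\alpha_a)\in\mathcal F$ for all $a$, and let $X$ be its support. If $(p,\alpha)$ is a density point of $\mathcal F$, then $((p,0,0),\alpha,\dots,\alpha)$ is a density point for each of these $N$ conditions. Thus $X$ is nonempty and compact.

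Given distinct indices $a,b,e$, we may use as coordinates $\lambda_a$ together with
$$\theta=\big((\pi_az)',\ \pi_bz,\ \pi_ez,\ (\alpha_i)_{i\ne a}\big).$$
We may further replace $(\pi_bz,\alpha_b)$ by $(\lambda_b,(\pi_bz)')$. Both changes of coordinates have constant Jacobian. Slicing gives
$$\mu=\int_\Lambda\mu^a_\lambda\,d\lambda,\qquad\mu^a_\lambda=\int_\Lambda\mu^{ab}_{\lambda\lambda'}\,d\lambda'. \tag{4.3}$$
Here each slice measure is defined for *every* value of its parameters in $\Lambda$, as a constant multiple of Lebesgue measure on the corresponding slice of the defining set.

*The densities of these slice measures depend continuously in $L^1$ on their parameters.* Indeed, each density is a constant times a product of characteristic functions, and all are supported in a fixed bounded set. The factors belonging to the fixed planes are continuous by Lemma 4.1(b). Each other factor is $1_{\mathcal F}$ composed with a surjective affine function of the slice coordinates, whose coefficients vary continuously. Continuity of that factor follows by approximating $1_{\mathcal F}$ in $L^1$ by continuous functions.

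Write $X^a_\lambda$ for the support of $\mu^a_\lambda$, and put
$$\Lambda_a(O)=\{\lambda\in\Lambda\mid O\cap X^a_\lambda\ne\emptyset\}.$$
A set is *residual* if it contains a countable intersection of dense open sets.

**Lemma 4.2.**

(a) *For open $O$, the set $\Lambda_a(O)$ is open in $\Lambda$, and it is nonempty exactly when $O$ meets $X$. In particular $X^a_\lambda\subset X$.*

(b) *If $R$ is residual in $\Lambda$, then $\lambda_b^{-1}(R)$ is residual in $X$, and in every $X^a_\lambda$ with $a\ne b$.*

(c) *If $Y$ is residual in $X$, then $Y\cap X^a_\lambda$ is residual in $X^a_\lambda$ for a residual set of $\lambda\in\Lambda$.*

**Proof.** By the continuity just established and Fatou's lemma, $\mu^a_\lambda(O)$ is lower semicontinuous in $\lambda$. Together with (4.3) and Lemma 4.1(a), this gives (a).

In (b) we may take $R$ open and dense. Suppose $\mu^a_\lambda(O)>0$. The set of $\lambda'$ with $\mu^{ab}_{\lambda\lambda'}(O)>0$ is nonempty and, as in (a), open. It meets $R$ in a set of positive measure, so $\mu^a_\lambda(O\cap\lambda_b^{-1}(R))>0$. Hence $\lambda_b^{-1}(R)$ is open and dense in each $X^a_\lambda$, and by (a) also in $X$.

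In (c) we may take $Y$ open and dense in $X$. If $O$ is open and $U$ is a nonempty open subset of $\Lambda_a(O)$, then $O\cap Y\cap\lambda_a^{-1}(U)$ is a nonempty open subset of $X$. By (a), $\Lambda_a(O\cap Y)$ is therefore open and dense in $\Lambda_a(O)$. Discard the nowhere dense differences of these two sets as $O$ runs through a countable base. $\square$

We need two elementary facts about subspaces. First, an inner (respectively outer) semicontinuous subspace-valued mapping has lower (respectively upper) semicontinuous dimension, and is continuous on any set where the dimension is constant.

Second, write $\Pi[L]$ for the orthogonal projector onto $L$. If the nonzero eigenvalues of positive semidefinite matrices $H,H'$ are at least $\eta>0$, then
$$\|\Pi[\operatorname{ran}H]-\Pi[\operatorname{ran}H']\|\le2\|H-H'\|/\eta. \tag{4.4}$$
With $\Pi,\Pi'$ denoting these projectors and $H^+$ the pseudoinverse, this follows from $(1-\Pi')\Pi=(1-\Pi')(H-H')H^+$ and the symmetric identity. We measure distances between subspaces by their projectors.

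**Theorem 4.3.** *Let $N\ge d+2$. Let $A:Z_N\to\mathbb R^d\setminus\{0\}$ be a Borel mapping, and let $\Sigma$ be the closure of its graph. Then there are an index $a$, a lacunary plane $\lambda$, and a bounded sequence $(z^j,e^j)\in\Sigma$ such that, with*
$$h=h_\lambda\circ\pi_a,\qquad W=\operatorname{span}\{e\mid(z,e)\in\Sigma,\ h(z)=0\},$$
*one has*
$$0\ne h(z^j)\to0,\qquad\operatorname{dist}(e^j,W)\le c\,|h(z^j)|. \tag{4.5}$$

**Proof.** Regard $A$ as a function of $\omega\in X$. Being Borel, it has a continuous restriction to some residual set $Y\subset X$. Choose a residual set $R\subset\Lambda$ on which Lemma 4.2(c) holds for every index. A *portion* will mean a nonempty relatively open subset of $X$.

*Step 1: stabilizing dimensions.* For a portion $O$ and $\lambda\in R$, put
$$W_a^O(\lambda)=\operatorname{span}A(O\cap Y\cap X^a_\lambda).$$
This mapping is inner semicontinuous on $R$, by Lemma 4.2(a) and the choice of $Y$ and $R$. Let $r_a(O)$ be its largest dimension. Choose $O_0$ minimizing $\sum_ar_a(O)$, and write $r_a$ and $W_a$ for the corresponding numbers and mappings. Since $r_a(O)$ is monotone in $O$, we obtain:

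$(*)$ For every portion $O\subset O_0$ and every $a$, there are $\lambda\in R$ and $r_a$ points of $O\cap Y\cap X^a_\lambda$ whose $A$-values form a basis of $W_a(\lambda)$.

The set where $\dim W_a=r_a$ has the form $R\cap U_a$ with $U_a$ open in $\Lambda$, and $W_a$ is continuous on it. By $(*)$, the open set $\lambda_a^{-1}(U_a)$ is dense in $O_0$. Choose a portion $O\subset O_0$ with $\lambda_a(O)\subset U_a$ for all $a$.

For a set $I$ of indices, define
$$O_I=\{\omega\in O\mid\lambda_b(\omega)\in R\text{ for }b\in I\},\qquad V_I(\omega)=\bigcap_{b\in I}W_b(\lambda_b(\omega))\quad(\omega\in O_I).$$
The set $O_I$ is residual in $O$, and $V_I$ is outer semicontinuous. Shrink $O$ around a point where $\dim V_I$ is least, doing so successively for all $I$. Then every $V_I$ has constant dimension and is continuous. Moreover,
$$A(\omega)\in V_I(\omega)\quad\text{for }\omega\in O_I\cap Y. \tag{4.6}$$
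To see this, fix $b\in I$, approximate $\omega$ by points of $O\cap Y\cap X^b_\lambda$ with $\lambda\in R$, and use continuity of $A|_Y$ and $W_b$.

Starting with all $N$ indices, delete an index whenever doing so increases $\dim V_I$. This can happen at most $d$ times. We arrive at a set $I$ with at least two elements such that
$$V_{I\setminus\{a\}}=V_I\ \text{ on }O_I\quad\text{for every }a\in I. \tag{4.7}$$

*Step 2: continuous extension.* For $a\in I$ and *every* $\lambda\in\Lambda$, let $\widehat W_a(\lambda)$ be the span of the spaces
$$V_{I\setminus\{a\}}(\omega),\qquad\omega\in O_{I\setminus\{a\}}\cap X^a_\lambda .$$
By Lemma 4.2(a),(b), this mapping is inner semicontinuous on $\Lambda$. For $\lambda\in R$, the set $O_I\cap Y\cap X^a_\lambda$ is dense in $O\cap X^a_\lambda$. So (4.6) and (4.7) give
$$W_a^O(\lambda)\subset\widehat W_a(\lambda)\subset W_a(\lambda).$$
Since $R$ is dense, $\dim\widehat W_a\le r_a$ everywhere. On the open set where equality holds, $\widehat W_a$ is continuous, and it agrees with $W_a$ at the points of $R$. By $(*)$, the preimage of this open set under $\lambda_a$ is dense in $O$.

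From now on denote this open set by $U_a$ and the mapping $\widehat W_a$ by $W_a$. Shrink $O$ so that again $\lambda_a(O)\subset U_a$ for $a\in I$. The intersections $V_I$ and $V_{I\setminus\{a\}}$ are now defined and outer semicontinuous on all of $O$. They have one common dimension on the dense set $O_I$. After shrinking $O$ around a point of $O_I$, they therefore coincide with a single continuous mapping $V$. Statement $(*)$ remains valid for portions of $O$, and by continuity $A(\omega)\in V(\omega)$ throughout $O\cap Y$.

*Step 3: Lipschitz continuity off a small set.* We may take $O=X\cap B$, where $B$ is a product of open balls in the variables $z,\alpha_1,\dots,\alpha_N$, so small that $\lambda_b(B)\cap\Lambda\subset U_b$ for $b\in I$. For $a\in I$ put
$$H_a(\lambda)=\int_O\Pi[V(\omega)]\,d\mu^a_\lambda(\omega).$$
The range of $H_a(\lambda)$ is the span of the spaces $V(\omega)$ with $\omega\in O\cap X^a_\lambda$. It is inner semicontinuous in $\lambda$, and is contained in $W_a(\lambda)$ for $\lambda\in U_a$. It therefore equals $W_a(\lambda)$ on an open set $U_a'\subset U_a$, whose preimage is dense in $O$ by $(*)$.

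Now $V=V_{I\setminus\{a\}}$, and the latter expression does not involve $\alpha_a$. Integrate first over all slice coordinates other than $(\pi_az)'$. For $\lambda=(\alpha,\beta)\in U_a'$ this gives
$$H_a(\lambda)=(\mathcal R\Psi)(\alpha,\beta):=\int_{\mathbb R^2}\Psi(p',\alpha\cdot p'+\beta)\,dp',$$
where $\Psi$ is a bounded, compactly supported, measurable matrix function on $\mathbb R^3$ that is *independent of $\lambda$*.

The Fourier transform of $\mathcal R\Psi$ in $\beta$ is $\widehat\Psi(-\tau\alpha,\tau)$, and the substitution $(\alpha,\tau)\mapsto(-\tau\alpha,\tau)$ has Jacobian $\tau^2$. Plancherel's theorem gives $\|\partial_\beta\mathcal R\Psi\|_2=c\|\Psi\|_2$. Also $\partial_{\alpha_i}\mathcal R\Psi=\partial_\beta\mathcal R(p_i\Psi)$ for the two components of $\alpha$. Hence $\mathcal R\Psi$ belongs locally to the Sobolev space $W^{1,2}$.

On a bounded set, a Sobolev function is Lipschitz outside a subset of arbitrarily small measure [17, §6.6]. After a further small set is removed, the nonzero eigenvalues of $H_a$ on $U_a'$ are bounded away from zero. By (4.4), for every $\varepsilon>0$ there is thus a Borel set $E$ of measure less than $\varepsilon$ such that
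$$W_b\text{ is Lipschitz on }U_b'\setminus E\quad\text{for all }b\in I. \tag{4.8}$$
Shrink $O$ so that $\lambda_b(O)\subset U_b'$ for all $b\in I$.

*Step 4: removing the exceptional set.* Fix $a\in I$ and put $r=r_a$. The space $V(\omega)$ is the kernel of
$$\sum_{b\in I\setminus\{a\}}\big(1-\Pi[W_b(\lambda_b(\omega))]\big), \tag{4.9}$$
a continuous matrix function of constant rank. Shrink $O$ so that its nonzero eigenvalues are bounded away from zero. Take $\lambda^*\in R$ and $\omega_1,\dots,\omega_r$ as in $(*)$ for this portion.

Use the coordinates $(\lambda_a,\theta)$. Choose a neighborhood $U$ of $\lambda^*$ in $\Lambda$, and balls $\Theta_i$ about the $\theta$-coordinates of $\omega_i$, so small that the following holds. Whenever $\lambda\in U$, $\theta_i\in\Theta_i$ and $(\lambda,\theta_i)\in X$, these points lie in $O$, and
$$\sum_{i=1}^r\Pi[V(\lambda,\theta_i)] \tag{4.10}$$
has range $W_a(\lambda)$, with nonzero eigenvalues bounded away from zero. This is possible by continuity of $V$.

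We have $\mu^a_{\lambda^*}\{\theta\in\Theta_i\}>0$. By $L^1$ continuity, we can shrink $U$ and find $\delta>0$ such that, for any $\lambda,\lambda'\in U$, the set of $\theta\in\Theta_i$ with both $(\lambda,\theta)$ and $(\lambda',\theta)$ in $X$ has measure at least $\delta$.

For $b\ne a$, the set of $\theta\in\Theta_i$ with $\lambda_b(\lambda,\theta)\in E$ has measure at most $c\varepsilon$, uniformly in $\lambda$. This is because $\lambda_b$ can be taken as part of the slice coordinates. Fix $\varepsilon$ small compared with $\delta$, and the corresponding $E$. For any $\lambda,\lambda'\in U$ we can then choose $\theta_i\in\Theta_i$ so that $(\lambda,\theta_i)$ and $(\lambda',\theta_i)$ both lie in $X$, and all their planes with index $b\in I\setminus\{a\}$ lie outside $E$.

By (4.8), the matrices (4.9) at these two points differ by at most $c|\lambda-\lambda'|$. Apply (4.4) first to (4.9) and then to (4.10). It follows that $W_a$ is Lipschitz on all of $U$.

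*Step 5: passage to a lacunary plane.* Choose three further points $\omega_{r+1},\omega_{r+2},\omega_{r+3}$ of $O\cap Y\cap X^a_{\lambda^*}$ whose coordinates $(\pi_az)'$ are affinely independent. They exist because $\mu^a_{\lambda^*}(O)>0$ and $Y$ is dense in $X^a_{\lambda^*}$.

By Lemma 4.2(a), after shrinking $U$, each $\lambda'\in U\cap R$ admits $r+3$ points of $O\cap Y\cap X^a_{\lambda'}$ close to these. We take them so close that their $A$-values are uniformly bounded, the first $r$ of these values are uniformly linearly independent, and the last three coordinates $(\pi_az)'$ are uniformly affinely independent.

By Lemma 4.1 there are a lacunary $\lambda\in U$ and a sequence $\lambda^j\to\lambda$ in $(U\cap R)\setminus\{\lambda\}$. Pass to limits, along a subsequence, in the first $r$ points over $\lambda^j$ and their $A$-values. We obtain $r$ pairs $(z,e)\in\Sigma$ with $h(z)=0$ whose second components form a basis of $W_a(\lambda)$. Hence $W_a(\lambda)\subset W$.

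By (4.1), one of the last three points over $\lambda^j$ has a $z$-component $z^j$ satisfying
$$c'|\lambda^j-\lambda|\le|h(z^j)|\le2|\lambda^j-\lambda| .$$
The bounded vectors $e^j=A(z^j)$ lie in $W_a(\lambda^j)$. By Step 4, their distance to $W_a(\lambda)$ is at most $c|\lambda^j-\lambda|$. This proves (4.5). $\square$

## 5. A Convex Function with No Twice Epi-differentiable Extension.

Let $Z\subset\mathbb R^9\times\mathbb R$ be the closure of $\bigcup_{N\ge3}Z_N\times\{1/N\}$, a compact set. Let $\mathcal Q$ be the space of functions $q(z,s)=q_1(z)+q_2(s)$, where $q_1,q_2$ are polynomials of degree at most two. Its dimension is $55+2=57$, and we identify both $\mathcal Q$ and its dual with $\mathbb R^{57}$. Define
$$f(q)=\max_{(z,s)\in Z}q(z,s). \tag{5.1}$$
This is the support function of the compact convex set $C$ generated by the evaluation functionals at the points of $Z$.

**Theorem 5.1.** *The finite sublinear function (5.1) has no twice epi-differentiable extension on $\mathbb R^{57}\times\mathbb R^m$, for any $m$. The set $C$ is not the orthogonal projection of any closed convex set in a Euclidean space whose nearest point mapping is directionally differentiable everywhere.*

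**Proof.** If either assertion failed, there would be an essentially twice epi-differentiable closed convex function $G$ on some $\mathbb R^{57}\times\mathbb R^m$ such that
$$G(v,y)\ge\delta_C(v),\quad\text{and }G\text{ vanishes somewhere over each evaluation at a point of }Z. \tag{5.2}$$
For the second assertion, take the indicator of the set and use (B).

For the first, take $G=F^*$ and use (A). Then $G(v,y)\ge f^*(v)=\delta_C(v)$. Given a point of $Z$, let $q$ be minus the squared distance to it. We have $f(q)=0$, and the only subgradient of $f$ at $q$ is the evaluation $v$ at that point. A subgradient of $F$ at $(q,0)$ therefore has the form $(v,y)$, and $G(v,y)=0$.

Assume (5.2). The set $D=\{G=0\}$ is closed and convex. For $e=(v,y)$ and $q\in\mathcal Q$, write $\langle q,e\rangle=v(q)$. Put $d=57+m$ and $N=d+2$. For $z\in Z_N$ let $v_z$ be the evaluation at $(z,1/N)$, and let $A(z)$ be the point of least norm in $D$ over $v_z$. This mapping is Borel, being the pointwise limit of the continuous mappings that give the minimizer of $|e|^2+j|v-v_z|^2$ over $e=(v,y)\in D$. It never vanishes, since $\langle1,e\rangle=1$ on $D$.

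Take $h$, $W$ and $(z^j,e^j)$ from Theorem 4.3. Put
$$t_j=|h(z^j)|,\qquad q=-h^2-(s-1/N)^2,\qquad S=\{e\in D\mid\langle q,e\rangle=0\}.$$
The convex set $S$ contains the cluster points of $e^j$, and its span contains $W$. Every element of $C$ is represented by a probability measure on $Z$, so $\langle h,e\rangle=0$ on $S$.

Choose $w$ in the relative interior of $S$. Since $G\ge0$ and $\langle q,\cdot\rangle\le0$ on $\operatorname{dom}G$, we have $(q,0)\in\partial G(w)$. We examine the corresponding quotients $\Delta_tG$ along two sequences of values of $t$.

By (4.5), we can write
$$e^j=s^j+\rho^j,\qquad s^j\in\operatorname{aff}S,\qquad|\rho^j|\le ct_j .$$
Indeed, first take $s^j\in\operatorname{span}S$, and then transfer $\langle1,\rho^j\rangle w$ from $\rho^j$ to $s^j$. The points $s^j$ are bounded. So for some fixed $\vartheta\in(0,1)$, all the points $w+\frac{\vartheta}{1-\vartheta}(w-s^j)$ lie in $S$. Taking convex combinations with $e^j$ shows that $w+\vartheta\rho^j\in D$.

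Now $\langle q,\rho^j\rangle=-t_j^2$ and $|\langle h,\rho^j\rangle|=t_j$. The bounded vectors $\zeta_j=\vartheta\rho^j/t_j$ thus satisfy $\Delta_{t_j}G(\zeta_j)=2\vartheta$. Any cluster point $\zeta$ has
$$G''_{w,(q,0)}(\zeta)\le2\vartheta,\qquad|\langle h,\zeta\rangle|=\vartheta. \tag{5.3}$$

On the other hand, let $\tau\downarrow0$ through values satisfying (4.2). Eventually
$$|h|\le\tau^2-q/\tau\quad\text{on }Z .$$
Where $s=1/N$, this holds because either $|h|\le\tau^2$ or $|h|\ge\tau$. Elsewhere on $Z$ it holds because $h$ is bounded and $-q$ is bounded away from zero. Integrating against the representing probability measures gives, whenever $w+t\zeta'\in\operatorname{dom}G$,
$$t\,|\langle h,\zeta'\rangle|\le\tau^2-\frac t\tau\langle q,\zeta'\rangle\le\tau^2+\frac{t^2}{2\tau}\Delta_tG(\zeta').$$
With $t=\tau^{3/2}$ this becomes
$$|\langle h,\zeta'\rangle|\le\tau^{1/2}\big(1+\tfrac12\Delta_tG(\zeta')\big).$$
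By epi-convergence and (5.3), along this sequence there are vectors $\zeta'\to\zeta$ for which $\Delta_tG(\zeta')$ stays bounded. Hence $\langle h,\zeta\rangle=0$, contrary to (5.3). $\square$

## References.

1. R.T. Rockafellar, "Generalized second derivatives of convex functions and saddle functions," Trans. Amer. Math. Soc. **322** (1990), 51–77.
2. R.T. Rockafellar, "First- and second-order epi-differentiability in nonlinear programming," Trans. Amer. Math. Soc. **307** (1988), 75–108.
3. R. Cominetti, "On pseudo-differentiability," Trans. Amer. Math. Soc. **324** (1991), 843–865.
4. A.D. Ioffe, "Variational analysis of a composite function: a formula for the lower second order epi-derivative," J. Math. Anal. Appl. **160** (1991), 379–405.
5. A.B. Levy, "Second-order epi-derivatives of composite functionals," Ann. Oper. Res. **101** (2001), 267–281.
6. A. Mohammadi, B.S. Mordukhovich and M.E. Sarabi, "Parabolic regularity in geometric variational analysis," Trans. Amer. Math. Soc. **374** (2021), 1711–1763.
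7. A. Mohammadi and M.E. Sarabi, "Twice epi-differentiability of extended-real-valued functions with applications in composite optimization," SIAM J. Optim. **30** (2020), 2379–2409.
8. J.B. Kruskal, "Two convex counterexamples: a discontinuous envelope function and a nondifferentiable nearest-point mapping," Proc. Amer. Math. Soc. **23** (1969), 697–703.
9. A. Shapiro, "Directionally nondifferentiable metric projection," J. Optim. Theory Appl. **81** (1994), 203–204.
10. S.S. Akmal, N.M. Nam and J.J.P. Veerman, "On a convex set with nondifferentiable metric projection," Optim. Lett. **9** (2015), 1039–1052.
11. C.O. Kiselman, "How smooth is the shadow of a smooth convex body?" J. London Math. Soc. (2) **33** (1986), 101–109.
12. P. Assouad, "Plongements lipschitziens dans $\mathbb R^n$," Bull. Soc. Math. France **111** (1983), 429–448.
13. H. Whitney, "A function not constant on a connected set of critical points," Duke Math. J. **1** (1935), 514–517.
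14. G. Averkov, "Optimal size of linear matrix inequalities in semidefinite approaches to polynomial optimization," SIAM J. Appl. Algebra Geom. **3** (2019), 128–151.
15. J. Saunderson, "Limitations on the expressive power of convex cones without long chains of faces," SIAM J. Optim. **30** (2020), 1033–1047.
16. A. Járai, *Regularity Properties of Functional Equations in Several Variables*, Springer, 2005.
17. L.C. Evans and R.F. Gariepy, *Measure Theory and Fine Properties of Functions*, CRC Press, 1992.
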